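# THE MAXIMUM PRINCIPLE AND ROBUSTNESS FOR MEASURABLE FRAMES WITH BOUNDED BRACKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum principle is proved for conventional and impulsive control problems whose vector fields may be merely measurable in the state. The fields are Lipschitz combinations of a bounded, uniformly nondegenerate, oriented frame with locally bounded Lie brackets. The minimizer must avoid a closed null set, which is empty exactly when the Cauchy problems for the frame are uniquely solvable. Two converse theorems are also proved. First, every reversible, rate-independent, fully actuated system on a metric space that is locally Lipschitz in the initial state and in the uniform norm of inputs of small variation is locally of this form. Second, for a continuous frame, three properties are equivalent: local boundedness of the brackets, this robustness property, and validity of the maximum principle with a locally uniform bound in the adjoint relation.

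**Key words.** maximum principle, impulsive control, robust solutions, discontinuous dynamics, Lie brackets, flat forms

**AMS subject classifications.** 49K15, 49N25, 49J52, 34A36, 93B15

## 1. Introduction

This paper concerns necessary conditions for control problems whose dynamics may be discontinuous at every point of the state space. The problem is

$$
(P)\qquad
\begin{aligned}
&\text{Minimize } && h(x(0),x(1))\\
&\text{subject to } && dx=G(x)\,[\,f(t,x,u)\,dt+g(t,x)\,\mu(dt)\,],\quad t\in[0,1],\\
&&& (x(0),x(1))\in C,\quad u(t)\in U_t\ \text{a.e.},\quad \mu \text{ takes values in } K .
\end{aligned}
$$

Here $C$ is closed, $K\subset\mathbb R^m$ is a closed convex cone, and $f,g$ are measurable in $t$ and Lipschitz in $x$. The $n\times n$ matrix $G$ is only measurable. It is bounded, with bounded inverse and positive determinant, and we call it a *frame*. The conventional problem obtained by setting $g=0$ is denoted $(Q)$.

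For $G=I$ and scalar $\mu\ge0$, this is the problem of Silva and Vinter [20]. They point out an obstacle to the usual treatment by reparameterization: time becomes a state variable, and the classical maximum principle does not admit data measurable in the state. Their proof is designed to avoid the obstacle. Following [5], [9], they also select their solution concept by its *robustness*, that is, its stability under perturbation of the input. This suggests two questions. How much regularity in the state does the maximum principle need? Can robustness alone supply it?

We answer both for Lipschitz robustness. Write $A=G^{-1}$, and say that $G$ has *bounded brackets* if the distributional curl of each row of $A$ is locally bounded. For smooth $G$ this curl encodes the Lie brackets of the columns. There are three main results.

1. If $G$ has bounded brackets, the maximum principle holds along every minimizer that avoids a closed null set of singular points (Theorems 4.1 and 4.2). This set is empty exactly when the Cauchy problems for $G$ are uniquely solvable. The adjoint inclusion contains the brackets of $G$ and no other derivative of it.

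2. Consider a reversible, rate-independent, fully actuated system on an arbitrary metric space, and suppose that it is Lipschitz robust (Definition 3.1). Then the space is a $C^1$ manifold, and the system is locally a Lipschitz combination of a frame with bounded brackets (Theorem 3.3). Hence the maximum principle holds for it (Corollary 4.3), although no differentiable structure was assumed.

3. For a continuous frame, bounded brackets, robustness, and a quantitative form of the maximum principle are equivalent (Theorem 4.4).

The nonsmooth maximum principles of Clarke [6], Warga [25], and Vinter [24] assume Lipschitz dependence on the state. At least this much is assumed in the impulsive theory [2], [3], [20], and in work on set-valued brackets [1], [18]. Hybrid principles [10] allow switching between regular systems. Sussmann's general versions [23] admit certain discontinuous fields, under generalized differentiability hypotheses along the reference trajectory in the given coordinates. For smooth data it is well known that the adjoint equation can be written with brackets alone; see [11]. To our knowledge, none of the three results above has appeared before. The first cannot be obtained by changing coordinates so that the fields become Lipschitz (Example 4.6).

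Several tools come from outside control theory. The rows of $A$ are flat forms in the sense of Whitney [26]. Their radial potentials, and the role of the local degree, are due to Sullivan [22]; see also [13], [14]. Hartman [12, Chapter V] related exterior derivatives of continuous forms to uniqueness for differential equations. Street and Yao [21] construct coordinates that improve the regularity of Hölder frames, and we need an elementary step of that kind for measurable ones. Theorem 3.3 is a Lipschitz counterpart of Jakubczyk's smooth realization theory [15] and a nonlinear relative of Wolfe's representation of flat cochains [26]. Its proof borrows the argument of Cartan's closed subgroup theorem. A commutator estimate of the kind assumed in [8] is here deduced from robustness, by a cancellation argument resembling Eilenberg's swindle.

As in [20], the maximum principle is obtained from Ekeland's theorem and approximation by problems to which a known principle applies. The new point is that the Lipschitz constants of the approximating systems blow up, while their variational equations, written in the frame, remain bounded. The results do not cover discontinuities that make the brackets singular measures, or irreversible systems such as hysteresis operators.

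We use the following notation. Vectors are columns, covectors are rows, and $|\cdot|$ is the Euclidean or operator norm. $B(z,r)$ is an open ball and $\bar B$ the closed unit ball. The letter $c$ denotes constants that may change from line to line. The subscript $\epsilon$ denotes convolution in the state with a standard mollifier $\rho_\epsilon$ supported in $\epsilon\bar B$. The limiting normal cone and limiting subdifferential [24] are written $N_C$ and $\partial h$. For $\Gamma$ essentially bounded near $z$, Filippov's set of essential values is

$$
\mathcal E[\Gamma](z):=\bigcap_{r>0}\ \bigcap_{Z\text{ null}}\overline{\mathrm{co}}\ \Gamma(B(z,r)\setminus Z).
$$

## 2. Change of variables

Let $G$ be a frame on an open set $\Omega\subset\mathbb R^n$, and let $\omega:=A\,dx$. Its exterior derivative is the distribution

$$
d\omega(a,b)=(\partial_aA)b-(\partial_bA)a,\qquad a,b\in\mathbb R^n .
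$$

Throughout this section $G$ has bounded brackets, that is, $d\omega\in L^\infty_{\rm loc}$. Put

$$
T(x)(a,b):=d\omega(x)(G(x)a,G(x)b).
$$

If $G$ is Lipschitz, then $[Ga,Gb]=-G\,T(a,b)$, where $[X,Y]=DY\,X-DX\,Y$. For $f$ Lipschitz in $x$, define a matrix $\Gamma$, for almost every $x$, by

$$
\Gamma\zeta:=D_xf\,G\zeta+T(f,\zeta).\tag{2.1}
$$

**Lemma 2.1** (cf. [22], [14]). *For each $z\in\Omega$ there is a Lipschitz map $F_z$ on a ball about $z$ such that*

$$
F_z(z)=0,\qquad |DF_z(x)-A(x)|\le c|x-z|\quad\text{a.e.}\tag{2.2}
$$

*The radius and $c$ can be chosen locally uniformly in $z$.*

*Proof.* Put $F^\epsilon(x)=\int_0^1A_\epsilon(z+s(x-z))(x-z)\,ds$. Differentiation gives

$$
DF^\epsilon(x)\xi-A_\epsilon(x)\xi=\int_0^1s\,(d\omega)_\epsilon(z+s(x-z))(\xi,x-z)\,ds .
$$

The maps $F^\epsilon$ are therefore uniformly Lipschitz. Pass to a uniformly convergent subsequence, along which the derivatives converge weakly\*. ∎

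For an absolutely continuous arc $x$ in $\Omega$, define

$$
w(t):=\lim_{\epsilon\to0}\int_0^tA_\epsilon(x(s))\dot x(s)\,ds .
$$

The limit exists and has the following property. If $\phi$ is Lipschitz, $b$ is a constant matrix, and $|D\phi-bA|\le\eta$ a.e. on a neighborhood of $x([s,t])$, then

$$
|\phi(x(t))-\phi(x(s))-b\,(w(t)-w(s))|\le\eta\int_s^t|\dot x| .\tag{2.3}
$$

Indeed, $|D\phi_\epsilon-bA_\epsilon|\le\eta$ along the arc for small $\epsilon$, so (2.3) holds for every cluster value of the integrals. Apply this with $b=I$ and maps $\phi=F_z$ on a fine partition. It shows that any two cluster values coincide. Clearly $w$ is absolutely continuous and $|\dot w|\le\|A\|_\infty|\dot x|$.

**Definition 2.2.** The arc $x$ is a *solution* of $\dot x=G(x)v(t)$ if $\dot w=v$ a.e.

The definition is unaffected by changing $G$ on a null set. It is the usual one when $G$ is continuous.

Write $X\phi:=D\phi\,G$. A point is *regular* if some neighborhood of it carries a bi-Lipschitz map $F$ into $\mathbb R^n$ with $|XF-I|\le1/4$ a.e. Otherwise it is *singular*. The regular points form an open set.

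A point $z$ is regular if and only if $F_z$ is bi-Lipschitz near $z$. Sufficiency follows from (2.2). For necessity, the derivative of $F_z\circ F^{-1}$ is $XF_z(XF)^{-1}$, which is within $1/2$ of $I$ on a small ball.

A bi-Lipschitz chart $\Phi$ is *adapted* if $X\Phi$ has a continuous representative and $|X\Phi-I|\le1/3$. In such a chart the frame becomes $\tilde G:=(X\Phi)\circ\Phi^{-1}$.

**Proposition 2.3.**

(i) *Every regular point has an adapted chart.*

(ii) *In an adapted chart, $\tilde G$ has bounded brackets, and the functions $T$ and $\Gamma$ are transformed by composition with $\Phi^{-1}$.*

(iii) *An arc $x$ in the chart solves $\dot x=G(x)v$ if and only if $y=\Phi(x)$ solves $\dot y=\tilde G(y)v$.*

(iv) *Transition maps between adapted charts are $C^1$ and carry one transformed frame to the other.*

*Proof.* (i) We first prove an improvement step. Let $O'\Subset O$ be balls of regular points. Suppose that $\phi$ is Lipschitz, $b$ is continuous, and $|X\phi-b|\le a$ on $O$. Then for every $\eta>0$ there are a Lipschitz $\phi'$ and a continuous $b'$ on $O'$ with

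$$
|\phi'-\phi|\le\eta,\qquad |X\phi'-b'|\le\eta,\qquad |b'-b|\le a+\eta .\tag{2.4}
$$

Cover $\overline{O'}$ by finitely many open sets $O_j\Subset O$ carrying bi-Lipschitz maps $F^j$ for which $XF^j$ and its inverse are within $\delta$ of $I$. Take a subordinate smooth partition of unity $\chi_j$ on $O'$. Near the support of $\chi_j$ put

$$
\phi_j=(\phi\circ (F^j)^{-1})_\epsilon\circ F^j,\qquad b_j=\big(D(\phi\circ (F^j)^{-1})\big)_\epsilon\circ F^j .
$$

Then $b_j$ is continuous and $X\phi_j=b_jXF^j$. The function averaged in $b_j$ is $X\phi\,(XF^j)^{-1}$. Hence

$$
|X\phi_j-b_j|\le c\delta,\qquad |b_j-b|\le a+c\delta+o(1)\quad(\epsilon\to0),
$$

where $c$ depends only on $\|X\phi\|_\infty$. Set $\phi'=\sum\chi_j\phi_j$ and $b'=\sum\chi_jb_j$. Since

$$
X\phi'=\sum\chi_jX\phi_j+\sum(\phi_j-\phi)X\chi_j ,
$$

we obtain (2.4) by choosing first $\delta$ and then $\epsilon$ small.

Start with $\phi=F_z$, $b=I$, and $a_0=1/12$ on a small ball $B(z,2r)$. Iterate on balls decreasing to radius $r$, using $a=2^{-k}a_0$ and $\eta=2^{-k-1}a_0$ at step $k$. The limit $\Phi$ is Lipschitz on $B(z,r)$, $X\Phi$ is continuous, and $|X\Phi-I|\le3a_0$. The derivative of $\Phi\circ F_z^{-1}$ is within $4a_0/(1-a_0)<1/2$ of $I$. So $\Phi$ is bi-Lipschitz near $z$.

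(ii) With $\Psi=\Phi^{-1}$, the form of $\tilde G$ is $\Psi^*\omega$. The identity $d\Psi^*\omega=\Psi^*d\omega$ holds for the smooth forms $\omega_\epsilon$. It passes to the limit by bounded convergence, because bi-Lipschitz maps preserve null sets. The assertions now follow from the chain rule.

(iii) Apply (2.3) near a time $t$, with $\phi=\Phi$ and $b=X\Phi(x(t))$. This gives $\dot y=\tilde G(y)\dot w$ a.e., and $\tilde G$ is invertible.

(iv) The derivative of $\Phi'\circ\Phi^{-1}$ is a.e. equal to the continuous function $(X\Phi'(X\Phi)^{-1})\circ\Phi^{-1}$. ∎

The regular set is thus a $C^1$ manifold on which the frame is continuous. If $G$ is already continuous, this is the usual $C^1$ structure, since $x\mapsto A(z)x$ is adapted near $z$.

Call a frame on $\mathbb R^n$ *standard* if $A$ is uniformly continuous, $|A-I|\le1/2$, and $d\omega\in L^\infty$. Near any compact subset of an adapted chart, $\tilde G$ agrees with a standard frame: replace $\tilde A=\tilde G^{-1}$ by $I+\chi(\tilde A-I)$, with $\chi$ a smooth cutoff.

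**Proposition 2.4.** *Let $G$ be standard. Let $f(t,x)$ be measurable in $t$, bounded by $k(t)$, and $k(t)$-Lipschitz in $x$, where $k\in L^1$. Put $G^\epsilon=(A_\epsilon)^{-1}$, and let $T^\epsilon,\Gamma^\epsilon$ be formed from $G^\epsilon,f_\epsilon$. There are $c$ and $\delta(\epsilon)\to0$, depending only on $G$, such that the following hold.*

(i) *$|\Gamma^\epsilon|\le ck(t)$ and $|\Gamma^\epsilon-\Gamma*\rho_\epsilon|\le\delta(\epsilon)k(t)$.*

(ii) *If $\dot x=G(x)f(t,x)$ and $\dot x'=G(x')(f(t,x')+\dot e)$, with $e$ absolutely continuous and $e(0)=0$, then*

$$
\|x-x'\|_\infty\le3\exp\big(c\|k\|_{L^1}+c\|\dot e\|_{L^1}\big)\big(|x(0)-x'(0)|+\|e\|_\infty\big).\tag{2.5}
$$

*The same estimate holds with $G^\epsilon,f_\epsilon$ in place of $G,f$.*

(iii) *For each initial state, $\dot x=Gf$ and $\dot x=G^\epsilon f_\epsilon$ have unique solutions $x$ and $x^\epsilon$. Moreover $\|x^\epsilon-x\|_\infty\to0$, at a rate depending only on $G$ and $\|k\|_{L^1}$.*

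*Proof.* We have

$$
\Gamma^\epsilon(x)\zeta=\int\Big[D_xf(y)G^\epsilon(x)\zeta+d\omega(y)\big(G^\epsilon(x)f_\epsilon(x),G^\epsilon(x)\zeta\big)\Big]\rho_\epsilon(x-y)\,dy .
$$

For $|x-y|\le\epsilon$, the difference $G^\epsilon(x)-G(y)$ is uniformly small and $|f_\epsilon(x)-f(y)|\le2\epsilon k$. This proves (i).

Consider (ii) for the smooth system. Let $x_\sigma$, $0\le\sigma\le1$, solve

$$
A_\epsilon(x_\sigma)\dot x_\sigma=f_\epsilon(t,x_\sigma)+\sigma\dot e,
$$

with initial states interpolated linearly. Differentiate in $\sigma$ and put $\zeta=A_\epsilon(x_\sigma)\partial_\sigma x_\sigma$. The two terms containing derivatives of $A_\epsilon$ combine to give $(d\omega)_\epsilon(\dot x_\sigma,\partial_\sigma x_\sigma)$. Thus

$$
\dot\zeta=\Gamma^\epsilon\zeta+\sigma T^\epsilon(\dot e,\zeta)+\dot e .\tag{2.6}
$$

Consequently

$$
|\zeta(t)|\le\tfrac32|x(0)-x'(0)|+\|e\|_\infty+c\int_0^t(k+|\dot e|)|\zeta| .
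$$

Gronwall's lemma and $|G^\epsilon|\le2$ give (2.5).

A solution $x'$ of the original perturbed equation solves the smooth one with perturbation $\dot e^\epsilon=A_\epsilon(x')\dot x'-f_\epsilon(t,x')$, and $|\dot e^\epsilon-\dot e|\le\delta(\epsilon)(k+|\dot e|)$. Compare both $x$ and $x'$ with $x^\epsilon$ and let $\epsilon\to0$. This proves (ii), uniqueness, and the convergence in (iii). Existence is Carathéodory's theorem. ∎

## 3. Robust systems

We now describe robustness without reference to a differential equation.

An *input* is an absolutely continuous $w:[0,1]\to\mathbb R^m$ with $w(0)=0$. Its variation is $\operatorname{Var}w=\int|\dot w|$. Concatenation is written $w*w'$. The reversal of $w$ is $w^-(t)=w(1-t)-w(1)$, and its portion over $[s,t]$ is $w^{s,t}(\sigma)=w(s+\sigma(t-s))-w(s)$. In impulsive control, $w$ is a graph completion and one of its components is time.

**Definition 3.1.** A *robust system* on a metric space $(M,d)$ assigns to each $x\in M$ and each input $w$ a terminal state $x\cdot w\in M$, subject to two conditions.

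**(R1)** $(x\cdot w)\cdot w'=x\cdot(w*w')$ and $(x\cdot w)\cdot w^-=x$. Also $x\cdot(w\circ\theta)=x\cdot w$ for each Lipschitz nondecreasing surjection $\theta$ of $[0,1]$.

**(R2)** Each point has a neighborhood $O$ and constants $L,\ell>0$ such that

$$
d(x\cdot w,x'\cdot w')\le L\big(d(x,x')+\|w-w'\|_\infty\big)
$$

whenever $x,x'\in O$ and $\operatorname{Var}w,\operatorname{Var}w'\le\ell$.

The system is *fully actuated* if $O$ and $L$ can be chosen so that the following also holds.

**(R3)** For all $x,x'\in O$ there is an input $w$ with $x\cdot w=x'$ and $\operatorname{Var}w\le Ld(x,x')$.

The *trajectory* from $x$ with input $w$ is $t\mapsto x\cdot w^{0,t}$.

Condition (R3) does not ask the control problem to be controllable. Some input channels may be disturbances that the controller cannot use. For example, any system $\dot x=g(x)\dot w$ with $g$ bounded and Lipschitz satisfies (R1)–(R3) once an additive disturbance is adjoined.

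A frame $G$ on $\mathbb R^n$ is called *robust* if $\dot x=G(x)\dot w$ has exactly one solution for each initial state and input, and the terminal state satisfies (R2). Condition (R1) is then automatic. So is (R3), as one sees by moving along a straight segment.

**Proposition 3.2.** *Let $G$ be a frame on $\mathbb R^n$ with bounded brackets.*

(i) *The singular set is closed and Lebesgue null, and its topological dimension is at most $n-2$.*

(ii) *If all matrices in $\mathcal E[A](z)$ are invertible, then $z$ is regular.*

(iii) *The following are equivalent: there are no singular points; $G$ is robust; for each initial state and each constant $v$, the equation $\dot x=G(x)v$ has exactly one solution on $[0,1]$.*

*Proof.* For $n=1$ a primitive of $A$ shows that every point is regular. For $n\ge2$ we use the following facts [16], [19]; see also [13, section 3.3]. Let $F$ be Lipschitz on a ball, with $\det DF>0$ a.e. and $(DF)^{-1}$ essentially bounded. Then $F$ is discrete and open, and changes lengths of paths by a bounded factor. Its local degree is a positive integer, equal to one exactly off the branch set. That set is closed, null, and of topological dimension at most $n-2$. Off it, $F$ is locally bi-Lipschitz.

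These facts apply to $F_z$ on a ball where $|XF_z-I|\le1/4$. The singular points in that ball lie in the branch set, which proves (i).

By (2.2), $\mathcal E[DF_z](z)=\mathcal E[A](z)$. So (ii) follows from Clarke's inverse function theorem [6, Theorem 7.1.1 and Proposition 2.6.4].

Suppose there are no singular points. Propositions 2.3 and 2.4 give local existence, uniqueness, and (R2). In any adapted chart $|D\Phi^{-1}|\le\frac32\|G\|_\infty$ and $|\tilde G|\le\frac43$. Thus $|\dot x|\le2\|G\|_\infty|\dot w|$, solutions are global, and $G$ is robust. Robustness includes unique solvability.

Finally, assume unique solvability for constant $v$. Fix $z$, and let $x_v$ be the solution from $z$. Near $z$ we have $\operatorname{length}(x)\le L_0\operatorname{length}(F_z\circ x)$ for some $L_0$. On a smaller ball, $|DF_z-A|\le1/(2L_0)$. By (2.3), $|\dot x_v|\le2L_0|v|$ as long as $x_v$ is in that ball, and hence on $[0,1]$ if $v$ is small.

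Let $x$ be a uniform limit of $x_{v_j}$, with $v_j\to v$ small. Apply (2.3) with $\phi=F_{x(s)}$ to $x_{v_j}$ and to $x$. The function $w$ associated with $x$ satisfies

$$
|w(t)-w(s)-(t-s)v|\le c(t-s)^2 .
$$

Thus $x=x_v$. It follows that $E(v):=x_v(1)$ is continuous near $0$.

By (2.3) again, $|F_z(E(v))-v|\le c|v|^2$. Hence $E(v)\ne z$ for small $v\ne0$, and $F_z\circ E$ has local degree one at $0$. Local degrees multiply, so $F_z$ has local degree one at $z$. Therefore $z$ is regular. ∎

The next theorem shows that every fully actuated robust system arises from such a frame.

**Theorem 3.3.** *Let a metric space $M$ carry a fully actuated robust system with $m$ inputs. Then each point has a bi-Lipschitz chart, onto an open subset of some $\mathbb R^n$ with $n\le m$, in which the trajectories are the solutions of*

$$
\dot x=G(x)\Pi(x)\dot w .\tag{3.1}
$$

*Here $G$ is a continuous frame with bounded brackets, and $\Pi$ is a Lipschitz $n\times m$ matrix function of rank $n$. These charts form a $C^1$ atlas, in which the columns of $G\Pi$ are globally defined continuous vector fields.*

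The proof is in section 6.

Conversely, (3.1) satisfies the estimates in (R2) and (R3) locally. For (R2), use (2.5) with $\dot e=\Pi(x')(\dot w'-\dot w)$, and integrate by parts to get $\|e\|_\infty\le c\|w-w'\|_\infty$. For (R3), follow a segment using a right inverse of $G\Pi$.

## 4. A maximum principle

We begin with $(Q)$. A *process* is a pair $(x,u)$ in which $u$ is measurable, $u(t)\in U_t$ a.e., and $x$ solves $\dot x=G(x)f(t,x,u)$. It is a *local minimizer* if it satisfies the endpoint constraint and minimizes the cost among such processes with uniformly close trajectories.

For a reference process $(\bar x,\bar u)$ the hypotheses are as follows. Measurability in $(t,u)$ refers to the product of the Lebesgue and Borel $\sigma$-fields.

**(H1)** $f(\cdot,x,\cdot)$ is measurable. There is a finite measurable function $k(t,u)$, with $k(\cdot,\bar u(\cdot))\in L^1$, such that $f(t,\cdot,u)$ is bounded by $k(t,u)$ and $k(t,u)$-Lipschitz on a fixed neighborhood of $\bar x([0,1])$.

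**(H2)** The set $\{(t,u):u\in U_t\}\subset[0,1]\times\mathbb R^l$ is measurable.

**(H3)** $h$ is locally Lipschitz and $C$ is closed.

The costate will be expressed by its components $q$ in the frame. At regular endpoints, define $\partial^Gh$ and $N_C^G$ by computing $\partial h$ and $N_C$ in adapted charts, and then multiplying each of the two covectors on the right by the corresponding $\tilde G$. By Proposition 2.3(iv), the result does not depend on the charts. For continuous $G$ the same recipe applies in the original coordinates. In all cases $\partial^Gh\subset\mathcal E[Dh\operatorname{diag}(G,G)]$.

**Theorem 4.1.** *Let $G$ be a frame with bounded brackets. Let $(\bar x,\bar u)$ be a local minimizer for $(Q)$ satisfying* (H1)–(H3), *and suppose that $\bar x$ meets no singular point. Then there are $\lambda\ge0$ and an absolutely continuous $q$, not both zero, such that*

$$
-\dot q(t)\in q(t)\,\mathcal E[\Gamma(t,\cdot,\bar u(t))](\bar x(t))\quad\text{a.e.},\tag{4.1}
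$$

$$
(q(0),-q(1))\in\lambda\,\partial^Gh(\bar x(0),\bar x(1))+N^G_C(\bar x(0),\bar x(1)),\tag{4.2}
$$

$$
q(t)f(t,\bar x(t),\bar u(t))=\max_{u\in U_t}q(t)f(t,\bar x(t),u)\quad\text{a.e.}\tag{4.3}
$$

*Here $\Gamma$ is given by* (2.1).

The proof is in section 5. For $G=I$, (4.1) is the adjoint inclusion with Clarke's generalized Jacobian.

A *process for $(P)$* is a quadruple $(\theta,y,u,v)$. The function $\theta$ is a Lipschitz nondecreasing surjection of $[0,1]$, $u$ is a conventional control, $v\in L^1$ takes values in $K$, and

$$
\dot y=G(y)\big[f(\theta,y,u(\theta))\dot\theta+g(\theta,y)v\big],\qquad s\in[0,1].\tag{4.4}
$$

The measure $\mu$ is the image of $v\,ds$ under $\theta$. The state is $x(0)=y(0)$ and $x(t)=y(\max\theta^{-1}(t))$ for $t>0$. In the setting of [20] these are the robust solutions; see [20, Proposition 3.1].

**Theorem 4.2.** *Let $G$ be a frame with bounded brackets. Let $(\theta,\bar y,\bar u,\bar v)$ minimize $(P)$, and suppose that $\bar y$ meets no singular point. Assume* (H1)–(H3), *with $\bar y$ in place of $\bar x$. Assume also that $g$ is Borel, and is bounded and Lipschitz in $x$ near $\bar y([0,1])$, uniformly in $t$.*

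*Then there are $\lambda\ge0$ and an absolutely continuous $q$, not both zero, satisfying* (4.1) *and* (4.2) *along $\bar y$, with $\Gamma$ formed from the bracketed expression in* (4.4). *Moreover, for a.e. $s$,*

$$
q\,f(\theta,\bar y,\bar u(\theta))=\max_{u\in U_{\theta(s)}}q\,f(\theta,\bar y,u)\quad\text{if }\dot\theta(s)>0,
$$

$$
q\,g(\theta,\bar y)\,v\le0=q\,g(\theta,\bar y)\,\bar v(s)\quad\text{for all }v\in K .
$$

*Proof.* Outside a null set $Z$ of times, the data and $\bar u$ may be taken to be Borel, and $\dot\theta=0$ a.e. on $\theta^{-1}(Z)$. Keep $\theta$ fixed. Regard (4.4) as a conventional system with control $(u',v)\in U_{\theta(s)}\times K$, where $u'$ is a dummy variable on $\{\dot\theta=0\}$.

Given a Borel control $u'$, put $u(t)=u'(\max\theta^{-1}(t))$. Then $u'=u\circ\theta$ a.e. on $\{\dot\theta>0\}$. Also $u(t)\in U_t$ a.e., because $\theta$ maps null sets and the set $\{\dot\theta=0\}$ to null sets. So every process of the conventional system is a process for $(P)$.

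Hypothesis (H1) holds with the function $k(\theta,u')\dot\theta+c|v|$. Apply Theorem 4.1. The maximization separates into one over $u'$ and one over the cone $K$. ∎

For $G=I$, $K=[0,\infty)$, and continuous $g$, these are the conditions of [20, Theorem 4.2] in the parameter $s$.

Now let $M$ carry a fully actuated robust system. Pose $(Q)$ on $M$, with $f$ taking values in $\mathbb R^m$, by requiring $x$ to be the trajectory with input $w(t)=\int_0^tf(s,x(s),u(s))\,ds$.

**Corollary 4.3.** *Let $(\bar x,\bar u)$ be a local minimizer for this problem satisfying* (H1)–(H3). *Give $M$ the $C^1$ structure of Theorem 3.3. Then there are $\lambda\ge0$ and a continuous covector field $p$ along $\bar x$, not both zero, such that $(p(0),-p(1))\in\lambda\partial h+N_C$ and the following holds. On each interval of a finite partition of $[0,1]$, in a chart* (3.1), *the function $q=pG$ is absolutely continuous and satisfies* (4.1) *and* (4.3) *with $\Pi f$ in place of $f$.*

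This too is proved in section 5.

For an arbitrary continuous frame, $T$ need not exist, but a weakened maximum principle can still be formulated. Let $\hat G=\operatorname{diag}(G,1)$, so that one ordinary state variable is adjoined. Say that $G$ *obeys the maximum principle* if each bounded open set $O\subset\mathbb R^n$ admits a constant $\kappa$ with the following property. Take any problem $(Q)$ for $\hat G$ with $f$ of class $C^1$ in the state, and any local minimizer that lies in $O\times\mathbb R$ and satisfies (H1)–(H3). Then there are $\lambda\ge0$ and an absolutely continuous $q$, not both zero, satisfying (4.2), (4.3), and

$$
|\dot q+q\,D_xf\,\hat G|\le\kappa\,|q|\,|f|\quad\text{a.e. along the minimizer.}\tag{4.5}
$$

**Theorem 4.4.** *For a continuous frame $G$ on $\mathbb R^n$, the following are equivalent:*

(a) *$G$ has bounded brackets;*

(b) *$G$ is robust;*

(c) *$G$ obeys the maximum principle.*

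The proof is in section 7. Three examples indicate the scope of these results.

**Example 4.5** (several clocks). Consider

$$
\dot\tau_i=v_i,\qquad \dot y=\sum_{i=1}^mg_i(\tau_i,y)v_i,\qquad v\in U_t,
$$

where each $g_i$ is bounded, Borel, and uniformly Lipschitz in $y$. Take $f=(v,0)$ and $\omega=(d\tau,\ dy-\sum g_i\,d\tau_i)$. Since $d\tau_i\wedge d\tau_i=0$, the brackets are bounded. All matrices in $\mathcal E[A]$ are unipotent, so there are no singular points.

The solutions are the Carathéodory solutions. Indeed, $(g_i)_\epsilon\to g_i$ whenever $\tau_i$ lies outside a null set $Z_i$, and $\dot\tau_i=0$ a.e. where $\tau_i\in Z_i$.

With $q=(r,p)$, Theorem 4.1 says that $\bar v$ maximizes $rv$ and that

$$
\dot r_i=p\sum_j\bar v_j[g_j,g_i],\qquad -\dot p=p\sum_j\bar v_jD_yg_j .
$$

The brackets are taken in $y$, and the coefficients are interpreted through $\mathcal E$. No derivative with respect to a clock occurs. For instance, $\tau_1$ may be time and $\tau_2$ the fuel consumed, with drift measurable in time and impulsive gain measurable in fuel.

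**Example 4.6** (no Lipschitz coordinates). There is a bounded function $b$ on $\mathbb R^2$ that is not the curl of a Lipschitz field on any neighborhood of $0$. This follows from [17] and [4, section 2]: the failure on the torus can be localized by a partition of unity, whose error term is Lipschitz and is removed by Schauder theory.

Take $b$ compactly supported, and let $a$ be its Biot–Savart field, which is bounded and continuous. The form $\omega=(d\tau_1,d\tau_2,dy-a(\tau)\,d\tau)$ defines a robust frame on $\mathbb R^3$.

Suppose that some bi-Lipschitz chart near $0$ made this frame Lipschitz. One component $\psi$ of the chart would have $X\psi=(\alpha_1,\alpha_2,\beta)$ Lipschitz, with $\beta(0)\ne0$. Then $\psi$ is $C^1$, and its level set through $0$ is a $C^1$ graph $y=\zeta(\tau)$. On this graph $a-D\zeta=\alpha/\beta$. This is a Lipschitz field with curl $b$, a contradiction.

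**Example 4.7** (singular points must be excluded). Minimize $\int_0^1|u|^2$ subject to $\dot x=G(x)u$, $u\in\mathbb R^n$, with fixed endpoints. Adjoin the cost as a state. If the minimizer avoids the singular set, Theorem 4.1 gives $\lambda>0$ and $2\lambda\bar u=q^{\top}$, where $q$ is the costate of $x$. By (4.1), $\bar u$ is then Lipschitz, however rough $G$ may be.

Now let $A=DF$, where $F(re^{i\vartheta})=re^{2i\vartheta}$ is the winding map of the plane. Then $d\omega=0$, and the equation means $(F\circ x)'=u$. Take the endpoints $1$ and $e^{3\pi i/4}$. The image under $F$ of any admissible arc joins $1$ to $-i$ and meets $(-\infty,0]$, so it has length at least $2$. The path running radially into and out of the origin at constant speed is therefore optimal. Its control jumps from $-2$ to $-2i$, and the conclusion of Theorem 4.1 fails.

## 5. Proof of Theorem 4.1

We first assume that $G$ is standard, that (H1) holds on all of $\mathbb R^n$, and that $h$ is globally Lipschitz. These assumptions are removed in Step 4.

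*Step 1. Perturbed problems.* Put $\bar k(t)=k(t,\bar u(t))$. For $j=1,2,\dots$, let

$$
U^j_t=\{u\in U_t:k(t,u)\le\bar k(t)+j\}.
$$

Let $W_j$ consist of the pairs $\gamma=(a,u)$, with $a\in\mathbb R^n$ and $u$ a measurable selection of $U^j$. It is complete in the metric

$$
\varrho(\gamma,\gamma')=|a-a'|+\operatorname{meas}\{t:u(t)\ne u'(t)\}.
$$

Let $x_\gamma$ and $x^\epsilon_\gamma$ be the trajectories of $\dot x=Gf$ and $\dot x=G^\epsilon f_\epsilon$ with initial state $a$ and control $u$. By Proposition 2.4, both depend continuously on $\gamma$, and $x_\gamma^\epsilon\to x_\gamma$ uniformly on $W_j$.

Write $\bar\gamma=(\bar x(0),\bar u)$. Choose $\sigma=\sigma_j\in(0,2^{-j})$ so small that $\varrho(\gamma,\bar\gamma)\le2\sigma$ forces $\|x_\gamma-\bar x\|_\infty$ to be less than $1/j$ and less than the radius of local optimality. With $d_C$ the distance to $C$, define

$$
\psi_j(a,b)=\max\{h(a,b)-h(\bar x(0),\bar x(1))+\sigma^2,\ d_C(a,b)\}.
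$$

Let $J(\gamma)$ and $J^\epsilon(\gamma)$ be the values of $\psi_j$ at the endpoints of $x_\gamma$ and $x^\epsilon_\gamma$.

We have $J\ge0$ and $J(\bar\gamma)=\sigma^2$. Ekeland's theorem gives $\gamma'$, with $\varrho(\gamma',\bar\gamma)\le\sigma$, which minimizes $J+\sigma\varrho(\cdot,\gamma')$. Local optimality implies $J(\gamma')>0$.

Only now do we smooth the system, so that this strict inequality can be retained. Let $\beta(\epsilon)=\sup_{W_j}|J^\epsilon-J|$, which tends to zero. The point $\gamma'$ minimizes $J^\epsilon+\sigma\varrho(\cdot,\gamma')$ to within $2\beta(\epsilon)$. A second application of Ekeland's theorem gives $\gamma''$, with $\varrho(\gamma'',\gamma')\le2\beta(\epsilon)/\sigma$, which minimizes

$$
J^\epsilon+\sigma\varrho(\cdot,\gamma')+\sigma\varrho(\cdot,\gamma'').\tag{5.1}
$$

Fix $\epsilon=\epsilon_j<1/j$ so small that

$$
\varrho(\gamma'',\gamma')\le\sigma,\qquad J^\epsilon(\gamma'')>0,\qquad\|x^\epsilon_{\gamma''}-x_{\gamma''}\|_\infty\le1/j .
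$$

Let $u_j$ be the control of $\gamma''$, and put $x_j=x^\epsilon_{\gamma''}$. Then $\|x_j-\bar x\|_\infty\le2/j$, and the set $S_j=\{u_j\ne\bar u\}$ has measure at most $2^{1-j}$.

*Step 2. Multipliers.* Minimization of (5.1) is a control problem with free endpoints, dynamics smooth in the state, and a running cost independent of the state. The nonsmooth maximum principle [24, Theorem 6.2.1] applies in normal form. It gives a solution $p_j$ of the classical adjoint equation with

$$
(p_j(0),-p_j(1))\in\partial\psi_j(x_j(0),x_j(1))+2\sigma_j\bar B .
$$

With $q_j=p_jG^{\epsilon_j}(x_j)$, it also gives, for a.e. $t$ and all $u\in U^j_t$,

$$
q_jf_{\epsilon_j}(t,x_j,u)\le q_jf_{\epsilon_j}(t,x_j,u_j)+2\sigma_j .\tag{5.2}
$$

If $\xi$ solves the variational equation along $x_j$ and $\zeta=A_{\epsilon_j}(x_j)\xi$, then $q_j\zeta=p_j\xi$ is constant. Equation (2.6) with $e=0$ therefore yields

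$$
-\dot q_j=q_j\Lambda_j,\qquad\Lambda_j(t):=\Gamma^{\epsilon_j}(t,x_j(t),u_j(t)).\tag{5.3}
$$

Since $\psi_j>0$ at the endpoints of $x_j$, the function $d_C$ is positive there if it is active in the maximum. At a point outside $C$, every limiting subgradient of $d_C$ is a unit normal to $C$ at a nearest point. The max rule now gives $\lambda_j\in[0,1]$, points $c_j\in C$ tending to $(\bar x(0),\bar x(1))$, and $\nu_j\in N_C(c_j)$, such that

$$
(p_j(0),-p_j(1))\in\lambda_j\partial h(x_j(0),x_j(1))+\nu_j+2\sigma_j\bar B,\qquad\lambda_j+|\nu_j|=1 .\tag{5.4}
$$

*Step 3. Passage to the limit.* By Proposition 2.4(i), all the $\Lambda_j$ are dominated by the integrable function $c(\bar k+\sum_ii\,1_{S_i})$. By (5.3), (5.4), and Gronwall's lemma, the $q_j$ are bounded and equicontinuous. Along a subsequence,

$$
q_j\to q\ \text{uniformly},\qquad\Lambda_j\to\Lambda\ \text{weakly in }L^1,\qquad\lambda_j\to\lambda,\qquad\nu_j\to\nu .
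$$

Hence $-\dot q=q\Lambda$.

Almost every $t$ belongs to only finitely many $S_j$. For such $t$, Proposition 2.4(i) shows that $\Lambda_j(t)$ differs by $o(1)$ from an average of $\Gamma(t,\cdot,\bar u(t))$ over $B(\bar x(t),3/j)$. Its distance from the compact convex set $\mathcal E[\Gamma(t,\cdot,\bar u(t))](\bar x(t))$ therefore tends to zero. Mazur's lemma gives (4.1).

Each $u\in U_t$ lies in $U^j_t$ for large $j$, so (5.2) gives (4.3). Since $A$ is continuous, $p_j\to qA(\bar x)$ uniformly. The graphs of $\partial h$ and $N_C$ are closed, so (5.4) gives (4.2). If $\lambda=0$, then $|\nu|=1$, and (5.4) shows that $q\ne0$.

*Step 4. The general case.* Divide $[0,1]$ into $N$ equal intervals. For large $N$, the $i$th piece of $\bar x$ is mapped by an adapted chart $\Phi_i$ into an open ball whose closure lies in the range of $\Phi_i$. The charts may be taken inside the neighborhood in (H1). Put

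$$
y_i(s)=\Phi_i\big(x((i-1+s)/N)\big),\qquad 0\le s\le1,
$$

and rescale the controls likewise.

Extend each transformed frame from its ball to a standard frame. Extend the coefficient $f$ by composing with the projection onto the closed ball, and extend $h$ to a globally Lipschitz function. The state $(y_1,\dots,y_N)$ is then governed by a block diagonal standard frame. Its endpoint constraints are the original one on $(y_1(0),y_N(1))$, together with

$$
y_{i+1}(0)=\tau_i(y_i(1)),\qquad\tau_i=\Phi_{i+1}\circ\Phi_i^{-1},
$$

all restricted to small closed neighborhoods of the reference values.

By Proposition 2.3(iii), the reference process is a local minimizer for this problem, so Steps 1–3 apply. The matrix $\Gamma$ is block diagonal. By Proposition 2.3(ii), the blocks $q_i$ of the costate satisfy (4.1) and (4.3) on their respective intervals, after the time scaling is undone.

Locally the constraint set is the product of $C$ and the graphs of the $C^1$ maps $\tau_i$. Writing $p_i=q_i\tilde G_i^{-1}$, we find that transversality gives (4.2) and

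$$
p_i(1)=p_{i+1}(0)D\tau_i .\tag{5.5}
$$

Since $D\tau_i\,\tilde G_i=\tilde G_{i+1}\circ\tau_i$, this says that $q_i(1)=q_{i+1}(0)$. The pieces join to form the required $q$. ∎

*Proof of Corollary 4.3.* Use the charts of Theorem 3.3, shrunk and composed with linear maps so that they are adapted. By uniqueness for (3.1), processes are exactly the solutions of $\dot x=G\Pi f$ in these charts. The transition maps are $C^1$, so Step 4 applies as far as (5.5). That identity says that the covector $p$ is continuous at the junctions. ∎

## 6. Proof of Theorem 3.3

Fix $o\in M$, with $O,L,\ell$ as in (R2) and (R3). Condition (R1) implies $x\cdot0=x$, so $d(x\cdot w,x)\le L\|w\|_\infty$. Throughout, points are close to $o$ and inputs are small, so that every point that occurs lies in $O$. For $a\in\mathbb R^m$, we write $x\cdot a$ for the response to the input $t\mapsto ta$.

*Step 1. An area estimate.* Let $w,w'$ have the same endpoint and variations at most $\alpha\le\ell/3$. We claim that

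$$
d(x\cdot w,x\cdot w')\le c\,\alpha\,\|w-w'\|_\infty .\tag{6.1}
$$

Take $N=\lfloor\ell/(3\alpha)\rfloor$ and $w_j=w+(j/N)(w'-w)$. Form two inputs, each of $2N+1$ pieces run in equal times:

$$
\begin{aligned}
W&=w_0*w_1^-*w_1*w_2^-*w_2*\cdots*w_N^-*w_N,\\
W'&=w_0*w_0^-*w_1*w_1^-*w_2*\cdots*w_{N-1}^-*w_N .
\end{aligned}
$$

By cancellation, $x\cdot W=x\cdot w$ and $x\cdot W'=x\cdot w'$. Both inputs have variation at most $\ell$. Corresponding pieces start at the same point, so $\|W-W'\|_\infty\le\|w-w'\|_\infty/N$. Condition (R2) gives (6.1) with $c=6L/\ell$.

Two consequences are

$$
d(x\cdot w,\ x\cdot w(1))\le c(\operatorname{Var}w)^2,\qquad d((x\cdot a)\cdot b,\ x\cdot(a+b))\le c|a||b| .\tag{6.2}
$$

For the second, compare $a*b$ with $(a+b)*0$ if $|b|\le|a|$, and with $0*(a+b)$ otherwise.

*Step 2. Ineffective directions.* Let

$$
Z_x=\{v\in\mathbb R^m:\ \liminf_{t\downarrow0}d(x\cdot tv,x)/t=0\}.
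$$

Since $x\cdot(i+1)tv=(x\cdot tv)\cdot itv$, condition (R2) gives, for small $s>t>0$,

$$
d(x\cdot sv,x)\le L\big(t|v|+(s/t)\,d(x\cdot tv,x)\big).
$$

So $v\in Z_x$ if and only if $x\cdot sv=x$ for all small $s>0$. By (R1), this then holds for all real $s$. By (6.2), $Z_x$ is a linear subspace.

Let $V=Z_o^\perp$, identified with $\mathbb R^n$, and let $\Pi_0$ be the orthogonal projection onto $V$. There is $c_0>0$ such that

$$
d(o\cdot a,o)\ge c_0|a|\quad\text{for small }a\in V.
$$

Otherwise a limit of normalized counterexamples would be a unit vector in $V\cap Z_o$.

For $\nu\in Z_o$ we have $(o\cdot\nu)\cdot a=o\cdot a$, so $d(o\cdot(a+\nu),o\cdot a)\le c|a||\nu|$. Together with (6.2), this gives

$$
d\big((o\cdot a)\cdot w,\ o\cdot(a+\Pi_0w(1))\big)\le c\,(|a|+\operatorname{Var}w)\operatorname{Var}w .\tag{6.3}
$$

*Step 3. A chart.* The map $E(a)=o\cdot a$ is Lipschitz near $0\in V$. Using the reversed input $-b$, and then (6.2), we get

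$$
c_0|a-b|\le d(o\cdot(a-b),o)\le L\,d\big((o\cdot(a-b))\cdot b,\ o\cdot b\big)\le c|b||a-b|+L\,d(E(a),E(b)).
$$

Thus $E$ is bi-Lipschitz on a small closed ball.

Its image is a neighborhood of $o$. To see this, take $y$ near $o$, and let $a$ minimize $d(E(a),y)$ over the ball. Then $d(E(a),y)\le d(o,y)$, and hence $|a|\le c\,d(o,y)$. Take an input $w$ from $E(a)$ to $y$ as in (R3). The point $a+\Pi_0w(1)$ lies in the ball, and by (6.3),

$$
d\big(E(a+\Pi_0w(1)),y\big)\le c\,d(o,y)\,d(E(a),y).
$$

For $y$ sufficiently near $o$, minimality forces $E(a)=y$.

Use $E$ to identify a neighborhood of $o$ with a ball in $\mathbb R^n$. Then (6.3) becomes

$$
|x\cdot w-x-\Pi_0w(1)|\le c\,(|x|+\operatorname{Var}w)\operatorname{Var}w .\tag{6.4}
$$

*Step 4. The matrix $\Pi$.* For $z$ near $0$ and $a\in V$, put $E_z(a)=z\cdot a$. By (6.2) and (6.4),

$$
|E_z(a)-E_z(b)-(a-b)|\le c\,(|z|+|a|+|b|)\,|a-b| .
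$$

So $E_z-\mathrm{id}$ is $\frac12$-Lipschitz on a fixed ball. For a much smaller radius $r$ and all $|z|<r$, the inverse $F_z:=E_z^{-1}$ is therefore defined and $2$-Lipschitz on $B(0,r)$, with $F_z(z)=0$.

In particular $V\cap Z_z=\{0\}$. Steps 2 and 3, applied at $z$, show that a neighborhood of $z$ has dimension $m-\dim Z_z$. Hence $\mathbb R^m=V\oplus Z_z$. Let $\Pi(z)$ be the projection onto $V$ along $Z_z$.

By (6.2), $z\cdot tv-z\cdot t\Pi(z)v=O(t^2)$. Therefore

$$
|\Pi(z)v|\le2\liminf_{t\downarrow0}|z\cdot tv-z|/t\le c|v| .\tag{6.5}
$$

Let $y\in B(0,r)$ and $v\in Z_y$, and write $z=y\cdot b$ with $b=F_y(z)$. Then

$$
|z\cdot tv-z|=|(y\cdot b)\cdot tv-(y\cdot tv)\cdot b|\le ct|v||z-y| .
$$

By (6.5), $|\Pi(z)v|\le c|v||z-y|$. Since $\Pi(z)-\Pi(y)=\Pi(z)(I-\Pi(y))$, it follows that $\Pi$ is Lipschitz.

The derivation of (6.3) now applies with $z,\Pi(z)$ in place of $o,\Pi_0$, with uniform constants. For $x$ and $x\cdot w$ in $B(0,r)$, it yields

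$$
|F_z(x\cdot w)-F_z(x)-\Pi(z)w(1)|\le c\,(|x-z|+\operatorname{Var}w)\operatorname{Var}w .\tag{6.6}
$$

*Step 5. The frame.* For $x'$ near $x$, apply (6.6) to the straight input $F_x(x')\in V$:

$$
|F_z(x')-F_z(x)-F_x(x')|\le c\,(|x-z|+|x-x'|)\,|x-x'| .
$$

Comparing two centers $y,z$, we obtain, wherever both derivatives exist,

$$
|DF_z(x)-DF_y(x)|\le c\,(|x-z|+|x-y|).
$$

Let $y\to x$ through a fixed countable dense set. For a.e. $x$ the limit $A(x)=\lim DF_y(x)$ exists. It is measurable, and for every $z$,

$$
|DF_z(x)-A(x)|\le c|x-z|\quad\text{a.e.}\tag{6.7}
$$

A gradient has no curl. So the curl of $A_\epsilon$ at $z$ equals that of $(A-DF_z)*\rho_\epsilon$, and is bounded by $c\,\epsilon\|D\rho_\epsilon\|_{L^1}\le c$. Thus $A$ has bounded curl. Since $F_0$ is the identity, $|A(x)-I|\le c|x|$. On a smaller ball, $G=A^{-1}$ is therefore a frame with bounded brackets and no singular points.

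*Step 6. Trajectories.* A trajectory in this ball satisfies $x(t)=x(s)\cdot w^{s,t}$. Hence $|x(t)-x(s)|\le c\int_s^t|\dot w|$ on short intervals, and $x$ is absolutely continuous. Let $\tilde w$ be the function associated with $x$ in section 2. Compare (2.3) and (6.6), taking $z=x(s)$ and using (6.7):

$$
|\tilde w(t)-\tilde w(s)-\Pi(x(s))(w(t)-w(s))|\le c\Big(\int_s^t|\dot w|\Big)^2 .
$$

So $x$ solves (3.1). After passage to an adapted chart, $G$ is continuous. By Proposition 2.4, the equation has no other solutions.

Finally, let $\tau$ be the transition map between two such charts, with data $G,\Pi$ and $G',\Pi'$. It is bi-Lipschitz and maps trajectories to trajectories. Straight inputs show that

$$
D\tau\,G\Pi=(G'\Pi')\circ\tau
$$

at each point of differentiability. As $G\Pi$ is continuous and surjective, $D\tau$ has a continuous representative. Thus $\tau$ is $C^1$. ∎

## 7. Proof of Theorem 4.4

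A continuous frame with bounded brackets has no singular points. So (a) implies (b) by Proposition 3.2. It implies (c) by Theorem 4.1, with $\kappa$ a bound for $T$ on $O$.

Assume (b). Theorem 3.3, with $M=\mathbb R^n$, gives local bi-Lipschitz charts $\varphi$ in which the system is $\dot y=\tilde G(y)\Pi(y)\dot w$. Here $\Pi$ is square, invertible, and Lipschitz. Straight inputs show that $D\varphi\,G=(\tilde G\Pi)\circ\varphi$ a.e. Hence $\omega=\varphi^*(\Pi^{-1}\tilde\omega)$, where $\tilde\omega$ is the form of $\tilde G$. Multiplication by a Lipschitz matrix and bi-Lipschitz pullback both preserve local boundedness of the exterior derivative. This proves (a).

It remains to show that (c) implies (b). Fix $z$, and let $\kappa$ correspond to $O=B(z,2)$. Let $R(a,w)$ be the set of terminal points of solutions of $\dot x=G(x)\dot w$, $x(0)=a$. It is nonempty and compact. We claim that there are $c$ and a small $\ell>0$ such that

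$$
R(a,w)\subset R(a',w')+c\big(|a-a'|+\|w-w'\|_\infty\big)\bar B\tag{7.1}
$$

whenever $a,a'\in B(z,1)$ and $\operatorname{Var}w,\operatorname{Var}w'\le\ell$.

Let $\Delta=|a-a'|+\|w-w'\|_\infty>0$, $b=(a'-a)/\Delta$, and $e=(w'-w)/\Delta$. Then $|b|\le1$ and $\|e\|_\infty\le1$. Fix $\xi\in R(a,w)$ and put

$$
V(\sigma)=\operatorname{dist}\big(\xi,R(a+\sigma b,\ w+\sigma e)\big).
$$

By the Arzelà–Ascoli theorem, $V$ is lower semicontinuous. For $\sigma$ in some open interval $I\supset[0,\Delta]$, we have $a+\sigma b\in B(z,1)$ and $\operatorname{Var}(w+\sigma e)\le2\ell$. If $\ell$ is small, the corresponding trajectories stay in $O$.

Let $s$ be a proximal subgradient of $V$ at $\sigma_0\in I$. For some $N>0$, an arc attaining $V(\sigma_0)$, together with the constant $\sigma_0$, is a local minimizer of

$$
|x(1)-\xi|-s\sigma(1)+N|\sigma(1)-\sigma_0|^2
$$

subject to

$$
\dot x=G(x)(\dot w+\sigma\dot e),\qquad\dot\sigma=0,\qquad x(0)=a+\sigma(0)b .
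$$

This is a problem $(Q)$ for $\hat G$, with $f=(\dot w+\sigma\dot e,0)$. Write its costate as $(q,r)$. Conditions (4.2) and (4.5) give

$$
|q(1)|\le c\lambda,\qquad r(1)=\lambda s,\qquad|r(0)|\le c|q(0)|,\qquad|(\dot q,\ \dot r+q\dot e)|\le\kappa|(q,r)||f| .
$$

Put $\tilde r=r+qe$ and $S=\max_t(|q|+|\tilde r|)$. Since $\|e\|_\infty\le1$ and $\int|f|\le2\ell$,

$$
\int_0^1(|\dot q|+|\dot{\tilde r}|)\le12\kappa\ell S .
$$

The boundary conditions, with $\tilde r(0)=r(0)$, then give $S\le c\lambda+c\kappa\ell S$, where $c$ depends only on $\|G\|_\infty$ and $\|A\|_\infty$. Choose $\ell$ so that $c\kappa\ell\le1/2$. Then $S\le2c\lambda$. Nontriviality forces $\lambda>0$, and so $|s|\le2c$.

A finite lower semicontinuous function on an open interval is Lipschitz, with constant any bound for its proximal subgradients [7, Chapter 1, Theorem 7.3]. Since $V(0)=0$, we obtain $V(\Delta)\le2c\Delta$. This proves (7.1).

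Finally we prove uniqueness. Let $x$ be a solution from $a\in B(z,1/2)$ with $\operatorname{Var}w\le\ell$, where $\ell\|G\|_\infty<1/2$. Choose $0=t_0<\dots<t_N=1$ so that $w$ has variation at most $\ell/N$ on each subinterval. Put $R_i=R(x(t_i),w^{t_i,1})$.

By uniform continuity of $G$ on $O$, every solution starting from $x(t_i)$ at time $t_i$ is within $o(1/N)$ of $x(t_{i+1})$ at time $t_{i+1}$, uniformly in $i$. By (7.1),

$$
R_i\subset R_{i+1}+o(1/N)\bar B .
$$

Since $R_N=\{x(1)\}$, summing and letting $N\to\infty$ gives $R(a,w)=\{x(1)\}$. Solutions are thus locally unique, and hence unique. Inclusion (7.1) is now (R2), and $G$ is robust. ∎
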